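\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[a4paper,margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}

\title{Frozen Kernel Chains are as Costly as Shallow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On $N$ data points, all functions in a neural chain Reproducing Kernel Banach Space (cRKBS) can be written with one shared set of hidden weights. We determine what this sharing costs in norm. For quasi-uniform data in dimension $d\geq2$ and any depth $L\geq2$, the best shared network of polynomial width loses the factor $N^{\frac12-\frac1{2d^2}}$, up to logarithms. A single layer of random ReLU neurons attains this factor. In the worst case, therefore, the whole advantage of depth disappears when the hidden weights may not depend on the labels. The same factor is the largest ratio between the shallow and the deep norm. The exponent is unchanged for the other common activation functions, and for sums of arbitrarily many small, fully trained deep networks.

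\textbf{keywords:} Neural networks, Reproducing Kernel Banach Spaces, Weight sharing, Depth separation
\end{abstract}

\section{Introduction}
A deep network can be fitted by training all of its layers, or by fixing the hidden layers and training only the output weights. The second problem is convex and finite-dimensional. A basic question for a function space theory of deep learning is how much is lost by solving it in place of the first.

Heeringa, Spek and Brune (2025) give this question a precise setting. They build Banach spaces $\B^L$ for networks with $L$ hidden layers by chaining kernels, and prove that on $N$ data points one set of hidden weights, of width $N$, represents every function in $\B^L$. Their Theorem~18 also asserts that the norm of each function equals the weighted $\ell^1$ norm of its output weights in this representation. Fixing the hidden layers would then cost nothing.

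The representation is correct, but the norm identity fails in general (Lemma~\ref{lem:planar}). The representer theorem used to derive it selects neurons that depend on the function. Since the norm is what regularises the learning problem, we need to know how well it can be preserved by shared weights, allowing them to be far more numerous and chosen optimally for the inputs.

In this paper, we answer this question. The key observation is that a second hidden layer can place kinks along rough curved surfaces at almost no cost, and a fixed deep neuron follows such a surface no better than a hyperplane does.

\subsection{Related work}
\subsubsection{Shallow neural networks}
The norm of a shallow ReLU network is an $L^1$ norm in the Radon domain (Ongie et al., 2020; Parhi and Nowak, 2021). It is controlled by $(d+3)/2$ derivatives in $L^2$. As a consequence, Lipschitz functions are approximated to accuracy $\eta$ with norm about $\eta^{-(d+1)/2}$ (Bach, 2017; Yang and Zhou, 2023). In fixed dimension, the shallow training problem is a convex program of polynomial size (Pilanci and Ergen, 2020).

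Lower bounds for fixed features go back to Barron (1993); see also Yehudai and Shamir (2019) and Kamath et al.\ (2020). They show that many features, or large weights, are needed as the dimension or the accuracy grows. Their method of testing the features against a random target is also our starting point. Our regime is different: the dimension is fixed, and the features may outnumber the data by any polynomial factor.

\subsubsection{Deep neural networks}
For ReLU, the neural cRKBS are the neural tree spaces of E and Wojtowytsch (2020), up to equivalent norms. Other deep spaces compose shallow functions (Parhi and Nowak, 2022; Bartolucci et al., 2024). Nakhleh and Nowak (2026) study deep variation spaces for general activations and show that for $d=1$ depth changes the ReLU norm only by a constant.

For $d\geq2$ depth does reduce the norm. Ongie et al.\ (2020) give a deep function with infinite shallow norm. Parkinson et al.\ (2024) prove separations as $d\to\infty$, and arXiv:2612.20642 proves polynomial separations on H\"older classes. These works compare trained networks of different depths. To our knowledge, neither the largest possible separation on $N$ points nor the cost of sharing weights has been determined.

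\subsection{Our contribution}
The \emph{price} of a family of unit-norm features is the smallest $\ell^1$ budget for the output weights that suffices for the whole unit ball of $\B^L$. Our main result is stated precisely in Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{theorem}\label{thm:main}
Let $d\geq2$ and $L\geq2$, let $X$ consist of $N$ quasi-uniform points in the unit ball of $\R^d$, and put
\[
\gamma=\frac12-\frac1{2d^2}.
\]
Every family of $m$ unit-norm ReLU features, of any depths, has price at least $cN^\gamma/\log^C(mN)$. One layer of $N^4$ random ReLU neurons has price at most $CN^\gamma\log N$ with high probability. If a uniform error $\eta\leq1/2$ is tolerated, both bounds hold with $\min\{N^\gamma,\eta^{-(d-1)/2}\}$ in place of $N^\gamma$, up to logarithms. The constants do not depend on the depths.
\end{theorem}

The upper bound rests on a new approximation theorem: convex Lipschitz functions need shallow norm only about $\eta^{-(d-1)/2}$. The lower bound uses a random network with two hidden layers and a matching random element of the dual space. Section~\ref{sec:cons} derives the sharp gap between shallow and deep norms, and the extension to other activation functions.

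\section{Kernel Chains with Shared Weights}
This section recalls the spaces, records the one structural property of deep networks that we need, and defines the price.

Throughout, $d\geq2$, $B_t$ is the closed Euclidean ball of radius $t$ about the origin, and $X\subset B_1$ has $N$ points. We call $X$ \emph{$\delta$-dense} if each point of $B_1$ is within $\delta$ of $X$. It is \emph{quasi-uniform} if, in addition, its points are $\delta/\kappa$ apart; then $N\asymp\delta^{-d}$. Constants $c,C>0$ depend only on $d$ and $\kappa$ unless stated otherwise.

\subsection{Neural cRKBS on finite data}
\begin{definition}[Heeringa, Spek and Brune, 2025]
Let $\B^0$ consist of the functions $x\mapsto v\cdot x$, normed by $|v|$. For $L\geq1$, the space $\B^L$ consists of the functions $\int\varphi^L(\cdot,w)\,d\mu(w)$ on $X$, normed by the infimum of the total variation of $\mu$, where
\[
\varphi^L(x,(f,b))=\frac{\sigma(f(x)+b)}{1+\|f\|_{\B^{L-1}}+|b|},\qquad (f,b)\in\B^{L-1}\times\R.
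\]
\end{definition}

As $X$ is finite, the unit ball $U^L$ is the closed absolutely convex hull of the functions $\varphi^L(\cdot,w)$. Until Theorem~\ref{thm:act} we take $\sigma(t)=\max\{t,0\}$. By homogeneity,
\begin{equation}\label{eq:ball}
U^L=\overline{\operatorname{aconv}}\{\sigma(f+b):\|f\|_{\B^{L-1}}+|b|\leq1\}.
\end{equation}
Since $\sigma\circ\sigma=\sigma$, we have $U^1\subset U^2\subset\cdots$.

ReLU networks are differences of convex functions (Zhang et al., 2018), and this holds with bounds that are uniform in depth. Let $\D$ be the set of functions $f=u-v$ with $u,v:\R^d\to\R$ convex and $1$-Lipschitz, and $|f|\leq1$ on $B_1$. We use the same letter for their restrictions to $X$.

\begin{lemma}\label{lem:dc}
We have $U^L\subset\D$ for all $L$. Moreover, let $f=u-v$ with $u,v$ convex and $1$-Lipschitz, and let $\mu$ be the positive measure $\Delta(u+v)$. Then $|D^2f|\leq C\mu$, and for every ball $B(x,t)$,
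\begin{equation}\label{eq:dc}
\mu(B(x,t))\leq Ct^{d-1},\qquad
\inf_{\ell\ \mathrm{affine}}\ \sup_{B(x,t)}|f-\ell|\leq Ct^{2-d}\mu(B(x,2t)).
\end{equation}
\end{lemma}
\begin{proof}
The set $\D$ is absolutely convex, and its restriction to $X$ is closed by Arzel\`a--Ascoli. It contains $1$ and the unit ball of $\B^0$. It is stable under $\sigma$ because $\sigma(u-v)=\max\{u,v\}-v$. The inclusion follows from \eqref{eq:ball}.

The Hessian of a convex function is a positive semidefinite measure, so it is dominated by its trace. Integrating $\mu$ by parts against a cutoff gives the first bound in \eqref{eq:dc}. Two applications of Poincar\'e's inequality give an affine $\ell$ such that the mean of $|u-\ell|$ on $B(x,2t)$ is at most $Ct^{2-d}\mu(B(x,2t))$. The supremum of the modulus of a convex function on $B(x,t)$ is at most $C$ times its mean on $B(x,2t)$ (Evans and Gariepy, 1992, Section~6.3). Apply this to $u-\ell$, and treat $v$ in the same way.
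\end{proof}

\subsection{The price of sharing}
\begin{definition}
For a set of features $\Phi\subset\D$ and $y\in\R^X$, let $\|y\|_\Phi$ be the infimum of $\sum_j|c_j|$ over finite representations $y=\sum_jc_j\phi_j$ on $X$ with $\phi_j\in\Phi$. The \emph{price} of $\Phi$ at depth $L$ and tolerance $\eta\in[0,1/2]$ is
\[
P_L(\Phi,\eta)=\sup_{f\in U^L}\ \inf\{\|y\|_\Phi:\|y-f\|_{\ell^\infty(X)}\leq\eta\}.
\]
\end{definition}

Shared hidden weights correspond to $\Phi=\{\varphi^L(\cdot,w_j)\}_{j\leq m}$. Here $m$ is the width of the last hidden layer, and the earlier layers are unrestricted. The norm identity discussed in the introduction says that $P_L(\Phi,0)=1$ for one such $\Phi$ with $m\leq N$. A short example rules this out.

\begin{lemma}\label{lem:planar}
For every even $N$ there are $N$ points in the plane such that $P_2(\Phi,0)\geq c\sqrt{N/\log(2m)}$ for all $\Phi\subset\D$ with $m$ elements.
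\end{lemma}
\begin{proof}
Let $n=N/2$ and $a=1/(2n^2)$, and take the points $(i/2n,0)$ and $(i/2n,a)$ for $1\leq i\leq n$. Given random signs $\xi_i$, let $q$ be the piecewise linear function with $q(i/2n)=a(1+\xi_i)/2$, constant outside these nodes. Its changes of slope have total size at most $2$. Hence $f(x)=\sigma(q(x_1)-x_2)$ has $\|f\|_{\B^2}\leq C$. The functional
\[
\rho(y)=a^{-1}\sum_i\xi_i\big(y(i/2n,0)-y(i/2n,a)\big)
\]
satisfies $\E\rho(f)=n/2$. The features are $2$-Lipschitz, so $\E\max_{\phi\in\Phi}|\rho(\phi)|\leq C\sqrt{n\log(2m)}$. Now use $\rho(f)\leq\|f\|_\Phi\max_\phi|\rho(\phi)|$.
\end{proof}

For arbitrary data, John's theorem (1948) provides $N(N+1)/2$ elements of $U^L$ with price at most $\sqrt N$. So the worst data sets have exponent $1/2$. The example is very clustered, however, and we now turn to data that fill the domain.

\section{Shallow Features for Deep Functions}
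We first approximate deep functions by shallow ones, then correct the error on the data, and finally replace integrals over neurons by one random sample.

\subsection{Densities of neurons}
Let $\pi$ be the uniform probability measure on $\Sp\times[-2,1]$. For $w=(\theta,t)$ in this set, put $n_w(x)=\sigma(\theta\cdot x-t)/3$, so that $n_w\in U^1$. We call $\nu$ a \emph{density} of $f$ on a set if $f=\int\nu(w)n_w\,d\pi(w)$ there. The following is a form of the standard Radon representation.

\begin{lemma}\label{lem:radon}
There is a linear map assigning to $u\in C_c^\infty(\R^d)$ a density $\nu[u]$ of $u$ on $B_1$ such that:
\begin{enumerate}
\item[(a)] $\|\nu[u]\|_{L^2}^2\leq C\|u\|_{H^2}\|u\|_{H^{d+1}}$.
\item[(b)] If $u(x)=\phi(A(x-x_0))$ with $A$ invertible and $\phi$ supported in $B_1$, then $\|\nu[u]\|_{L^1}\leq C(1+\|A\|)\|\phi\|_{C^{d+2}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
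Fourier inversion gives $u(x)=\int_{\Sp}u_\theta(\theta\cdot x)\,d\theta$, where
\[
u_\theta(t)=\frac1{2(2\pi)^d}\int_\R\hat u(\tau\theta)|\tau|^{d-1}e^{i\tau t}\,d\tau.
\]
By Taylor's formula, on $B_1$ the function $u$ equals $\int_{\Sp}\int_{-1}^1u_\theta''(t)\sigma(\theta\cdot x-t)\,dt\,d\theta$ plus an affine function $v\cdot x+b$. Necessarily $|v|+|b|\leq C(\|u\|_\infty+\int\!\int_{-1}^1|u_\theta''|)$. The affine part has a density $c_1v\cdot\theta+c_2b$ supported on $t\in[-2,-1]$. This defines $\nu[u]$.

Plancherel's theorem gives $\int\!\int_\R|u_\theta''|^2=c\int|\hat u|^2|\xi|^{d+3}d\xi$. With the Sobolev embedding we get $\|\nu[u]\|_{L^2}\leq C\|u\|_{H^{(d+3)/2}}$, and (a) follows by Cauchy--Schwarz.

For (b), the function $\hat\phi(\tau\theta)|\tau|^{d+1}$ has $H^1(\R)$ norm at most $C\|\phi\|_{C^{d+2}}$. Thus $\int|\phi_\theta''|\leq C\|\phi\|_{C^{d+2}}$ for every $\theta$. A change of variables yields
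\[
\int_\R|u_\theta''|\leq C\|\phi\|_{C^{d+2}}\,|\det A|^{-1}|A^{-T}\theta|^{-d-1}.
\]
Finally, $|A^{-T}\theta|^{-1}\leq\|A\|$ and $\int_{\Sp}|A^{-T}\theta|^{-d}d\theta=|\Sp|\,|\det A|$.
\end{proof}

\subsection{Approximating convex functions}
By (b), a smooth bump on an ellipsoid costs its height divided by its shortest axis. We therefore cut a convex function into bumps adapted to its Hessian. The smoothing below is a log-Laplace transform; the control of its derivatives by its Hessian is the idea behind the entropic barrier of Bubeck and Eldan (2015).

\begin{theorem}[Convex approximation]\label{thm:convex}
Let $u:\R^d\to\R$ be convex and $1$-Lipschitz with $u(0)=0$, and let $0<h\leq1/2$. There is a convex $1$-Lipschitz function $F_h$ with $|u-F_h|\leq Ch\log(1/h)$ on $B_3$ that has a density $\nu$ on $B_1$ satisfying
\begin{equation}\label{eq:size}
\|\nu\|_{L^1}+h\|\nu\|_{L^2}\leq Ch^{-(d-1)/2}\log(1/h).
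\end{equation}
\end{theorem}
\begin{proof}
The function $u^\circ(p)=\max_{x\in B_3}(p\cdot x-u(x))$ is convex and $3$-Lipschitz, and $u(x)=\max_{p\in B_1}(p\cdot x-u^\circ(p))$ on $B_3$. For $0<h\leq1$ define
\[
F_h(x)=h\log\Big(\frac1{|B_1|}\int_{B_1}e^{(p\cdot x-u^\circ(p))/h}\,dp\Big).
\]
On $B_3$ we have $F_h\leq u$. Restricting the integral to points within $h$ of a maximiser gives $F_h\geq u-Ch\log(2/h)$.

Let $p$ be random, with density proportional to the integrand. Then $D^jF_h(x)[v,\dots,v]$ is $h$ times the $j$th cumulant of $p\cdot v/h$. In particular $F_h$ is convex and $1$-Lipschitz, and $D^2F_h\preceq I/h$. The law of $p$ is log-concave, so the $j$th absolute central moment of $p\cdot v$ is at most $C_j\operatorname{Var}(p\cdot v)^{j/2}$ (Borell, 1974). The same bound follows for the cumulants of order $j\geq2$.

For $h\leq1/2$, put $G=F_h+F_{2h}+|x|^2/2$ and $M_x=D^2G(x)/h$, and write $|v|_x^2=v^TM_xv$. Then $h^{-1}I\preceq M_x\preceq Ch^{-2}I$. By polarisation, both $F=F_h$ and $F=F_{2h}$ satisfy
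\begin{equation}\label{eq:symbol}
|D^jF(x)[v_1,\dots,v_j]|\leq C_jh\,|v_1|_x\cdots|v_j|_x,\qquad j\geq2.
\end{equation}
For $j=3$ this says $\big|\partial_w|v|_x^2\big|\leq C|w|_x|v|_x^2$. Taking $v=w$ shows that $t\mapsto|w|_{x+tw}^{-1}$ is $C$-Lipschitz. Gr\"onwall's inequality then gives $\frac12M_x\preceq M_{x+w}\preceq2M_x$ whenever $|w|_x\leq c$.

For a slowly varying metric of this kind there are ellipsoids $E_i=\{x:|x-x_i|_{x_i}<c'\}$ of bounded overlap and a partition of unity $\chi_i\in C_c^\infty(E_i)$ whose derivatives are uniformly bounded in the norms $|\cdot|_{x_i}$ (H\"ormander, 1985, Lemma~18.4.4). We take $c'<\min\{c,1/2\}$ and keep only the ellipsoids meeting $B_1$. They lie in $B_2$. Put
\[
W_h=\sum_i\chi_i\,(F_h-F_{2h}),
\]
which equals $F_h-F_{2h}$ on $B_1$.

Rescale $E_i$ to the unit ball by $A_i=M_{x_i}^{1/2}/c'$. In these coordinates the $i$th summand has $C^{d+2}$ norm at most $Ch\log(1/h)$. This follows from the uniform bound on $F_h-F_{2h}$, from \eqref{eq:symbol}, and from interpolation for the first derivative. Since $|E_i|\asymp(\det M_{x_i})^{-1/2}$,
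\[
\sum_i\|A_i\|\leq C\int_{B_2}\sqrt{\det M_x\operatorname{tr}M_x}\,dx
\leq Ch^{-(d+1)/2}\Big(\int_{B_2}\det D^2G\Big)^{1/2}\Big(\int_{B_2}\Delta G\Big)^{1/2}.
\]
The first integral on the right is the volume of $\nabla G(B_2)$, and the second is the flux of $\nabla G$. Both are bounded. Lemma~\ref{lem:radon}(b) gives $\|\nu[W_h]\|_{L^1}\leq Ch^{-(d-1)/2}\log(1/h)$.

As $\|A_i\|\leq C/h$, we also have $\|W_h\|_{C^j}\leq Ch^{1-j}\log(1/h)$ for $j\leq d+2$. By Lemma~\ref{lem:radon}(a), $\nu[W_h]$ satisfies all of \eqref{eq:size}. On $B_1$ we can write $F_h=W_h+W_{2h}+\dots+F_{h_*}$ with $h_*\in(1/2,1]$. The last term has bounded derivatives and is handled by a cutoff. The other bounds sum geometrically.
\end{proof}

\subsection{Interpolation and sampling}
\begin{lemma}\label{lem:interp}
Let $X$ be quasi-uniform with $\delta\leq1/2$, and put $h_0=\delta^{1+1/d}$. Every $f\in\D$ has a density on $X$ satisfying \eqref{eq:size} with $h=h_0$.
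\end{lemma}
\begin{proof}
Constants have bounded densities, so it suffices to treat a function $u$ as in Theorem~\ref{thm:convex}. We must represent $e=u-F_{h_0}$ on $X$. Put $\bar h=h_0\log(1/h_0)$, and let $e_\delta$ be the convolution of $e$ with an even mollifier supported in $B_\delta$. Lemma~\ref{lem:dc} applies to $e$, so for $2\leq j\leq d+1$,
\[
\|D^je_\delta\|_{L^\infty(B_2)}\leq C\bar h\delta^{-j},\qquad \|D^je_\delta\|_{L^1(B_2)}\leq C\delta^{2-j}.
\]
Let $\chi\in C_c^\infty(B_2)$ equal $1$ on $B_1$. Since $e_\delta$ and $\nabla e_\delta$ are bounded and $h_0\geq\delta^2$, we obtain $\|\chi e_\delta\|_{H^j}^2\leq C\bar h\delta^{2-2j}$.

The remaining values $b_x=e(x)-e_\delta(x)$ satisfy $|b_x|\leq C\bar h$. The mollifier preserves affine functions, so \eqref{eq:dc} and the separation of $X$ give $\sum_{x\in X}|b_x|\leq C\delta^{2-d}$. Interpolate these values by disjoint bumps of radius $\delta/(2\kappa)$. Their sum has squared $H^j$ norm at most $C\delta^{d-2j}\sum_xb_x^2\leq C\bar h\delta^{2-2j}$.

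By Lemma~\ref{lem:radon}(a), $e$ has a density on $X$ with
\[
\|\nu\|_{L^1}^2\leq\|\nu\|_{L^2}^2\leq C\bar h\delta^{-(d+1)}=Ch_0^{-(d-1)}\log(1/h_0).\qedhere
\]
\end{proof}

Note that $h_0^{-(d-1)/2}\asymp N^\gamma$. To use the same neurons for all functions, we pass to the dual side.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $X$ be quasi-uniform with $N\geq C$. Let $\Phi=\{n_{w_j}\}_{j\leq N^4}$, with the $w_j$ drawn independently from $\pi$. With probability at least $1-e^{-N}$, for all $L$ and all $\eta\in(0,1/2]$,
\[
P_L(\Phi,0)\leq CN^\gamma\log N,\qquad P_L(\Phi,\eta)\leq C\eta^{-(d-1)/2}(\log N)^{(d+1)/2}.
\]
\end{theorem}
\begin{proof}
For a linear functional $\rho$ on $\R^X$, put $m_\rho=\max_j|\rho(n_{w_j})|$ and $M_\rho=\sup_{f\in\D}\rho(f)$. The sets $\{w:|\rho(n_w)|>t\}$ are preimages of unions of two half-spaces in $\R^X$, so they have VC dimension $V\leq CN$. With probability $1-e^{-N}$, a sample of size $m$ meets every such set of measure at least $C(V\log m+N)/m$ (Blumer et al., 1989). On this event, for every $\rho$,
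\[
\pi\{w:|\rho(n_w)|>m_\rho\}\leq\varepsilon:=CN^{-3}\log N.
\]
Thus any $y$ with a density $\nu$ on $X$ satisfies
\begin{equation}\label{eq:split}
\rho(y)\leq\|\nu\|_{L^1}\,m_\rho+\sqrt\varepsilon\,\|\nu\|_{L^2}\,M_\rho.
\end{equation}
Let $D_0$ be the right side of \eqref{eq:size} at $h_0$. Then $D_0/h_0\leq CN^{(1+1/d)^2/2}\log N\leq CN^{9/8}\log N$, so $\sqrt\varepsilon D_0/h_0\leq1/2$. Lemma~\ref{lem:interp} and \eqref{eq:split} give $M_\rho\leq D_0m_\rho+M_\rho/2$, that is, $M_\rho\leq2D_0m_\rho$. Substituting this in \eqref{eq:split}, duality yields
\[
\|y\|_\Phi\leq\|\nu\|_{L^1}+h_0\|\nu\|_{L^2}.
\]
The first claim follows from Lemma~\ref{lem:interp}. For the second, put $h=\eta/(C\log N)$. If $h\geq h_0$, apply Theorem~\ref{thm:convex} to the two convex parts of $f\in\D$. Otherwise use the first claim.
\end{proof}

These features are nonnegative and pass unchanged through further ReLU layers. They therefore also provide shared weights at every depth.

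\section{Lower Bound: Sharing Removes the Advantage of Depth}
We now show that no choice of deep features does better. It is useful to allow infinite families. Say that $\Phi$ has \emph{effective size} at most $m$ if each of its elements is within $\delta^{d+1}$, uniformly on $X$, of one of $m$ fixed elements of $\Phi$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $X$ be $\delta$-dense with $\delta\leq1/2$, and let $\Phi\subset\D$ have effective size at most $m$. For all $L\geq2$ and $\eta\in[0,1/2]$,
\[
P_L(\Phi,\eta)\geq P_2(\Phi,\eta)\geq\frac{c\,(\eta+\delta^{1+1/d})^{-(d-1)/2}}{\log^C(2m/\delta)}.
\]
\end{theorem}

The proof occupies the next three subsections. Fix $k=\lceil\log(2m/\delta)\rceil\geq2$, and write $a\lessapprox b$ for $a\leq Ck^Cb$. The parameters are
\begin{equation}\label{eq:param}
\lambda=\delta^{1/d},\qquad r^2=\lambda\delta=\lambda^{d+1},\qquad T=C_1k^d,\qquad h=KTr^2,
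\end{equation}
with large constants $C_1$ and $K$.

We make two reductions. First, by enlarging $\delta$ with $k$ fixed, we may assume $r^2\geq C_2T\eta$, where $C_2$ is the constant in Lemma~\ref{lem:signal}. This preserves density and effective size, and changes the claimed bound by at most $Ck^C$. Second, the constant function shows $P_2(\Phi,\eta)\geq1/2$. So we may assume $\delta\leq k^{-C_3}$ for a large constant $C_3$. Since $r/\delta\geq\delta^{-1/4}$, this ensures
\begin{equation}\label{eq:thin}
KT^2\delta\leq r/16.
\end{equation}

\subsection{A random first layer}
We need a shallow function whose value and gradient at one point remain uncertain after they are revealed at $k$ other points. This is a version of local nondeterminism (Pitt, 1978).

Let $c_0$ be a small constant and let $\Theta$ be a $c_0/k$-net of $\Sp$ with at most $Ck^{d-1}$ points. Let $\mathcal S$ be the set of numbers $2^{-j}\lambda$ in $[c_0r/(4k),\lambda]$; there are at most $Ck$ of them. Fix $\zeta\in C_c^\infty(-1,1)$ with $0\leq\zeta\leq1$ and $\zeta=1$ on $[-1/2,1/2]$. Define
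\[
g(x)=\sum_{s\in\mathcal S}\sum_{\theta\in\Theta}\sum_{i\in\Z}s^2\,(\xi_{s\theta i}+\xi'_{s\theta i}t)\,\zeta(t)\Big|_{t=\theta\cdot x/s-i},
\]
with independent coefficients, uniform on $[-1,1]$. By Taylor's formula, a ridge function $q(\theta\cdot x)$ has $\B^1$ norm at most $C\|q\|_{C^2[-1,1]}$. For $C_1$ large we thus always have
\begin{equation}\label{eq:g}
|g|\leq T\lambda^2,\qquad|\nabla g|\leq T\lambda,\qquad|D^2g|\leq T,\qquad\|g\|_{\B^1}\leq T.
\end{equation}
Write $J(x)=(g(x),\nabla g(x))$.

\begin{lemma}\label{lem:lnd}
Let $R\in[r,\lambda]$, and let $x_1,\dots,x_j$, with $j\leq k$, have distance at least $R$ from $x$. There are a scale $s\geq c_0R/(4k)$ and $d+1$ coefficients that do not affect $J(x_1),\dots,J(x_j)$, with the following property. Conditionally on all other coefficients, $J(x)$ has probability density at most $Cs^{-(d+2)}$, and $\nabla g(x)$ lies in a fixed ball of radius $Cs$. If $j=0$, one may take $s=\lambda$.
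\end{lemma}
\begin{proof}
For a unit vector $e$ and a uniform $\theta\in\Sp$, the probability that $|\theta\cdot e|\leq2c_0/k$ is at most $Cc_0/k$. Apply a union bound to a random orthonormal basis and round it to $\Theta$. This gives $\theta_1,\dots,\theta_d\in\Theta$ with determinant at least $1/2$ in modulus and $|\theta_a\cdot(x-x_l)|\geq c_0R/k$ for all $a,l$.

Choose $s\in\mathcal S$ between $c_0R/(4k)$ and $c_0R/(2k)$; if $j=0$, any $s\in\mathcal S$ will do. Let $i_a$ be an integer nearest to $\theta_a\cdot x/s$. The terms with indices $(s,\theta_a,i_a)$ vanish near every $x_l$. Call their coefficients $\xi_a,\xi'_a$. They contribute $\big(s^2(\xi_a+t_a\xi'_a),\,s\xi'_a\theta_a\big)$ to $J(x)$, where $|t_a|\leq1/2$. So $J(x)$ is an affine function of $(\xi_1,\xi'_1,\dots,\xi'_d)$ with Jacobian at least $s^{d+2}/2$ in modulus. Both claims follow.
\end{proof}

Let $Q$ range over the cubes of side $r$, centred at points $x_Q\in r\Z^d$, that lie in $B_{1/2}$. There are at least $cr^{-d}$ of them. Call $Q$ \emph{active} if
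\[
|\nabla g(x_Q)|\geq\lambda/T\qquad\text{and}\qquad|g(x_Q)|\leq\alpha:=\lambda r/(8T).
\]
The law of $g(x_Q)$ is symmetric and log-concave, so by \eqref{eq:g} the second condition has probability at least $\alpha/(T\lambda^2)$. By Lemma~\ref{lem:lnd} with $j=0$, the probability that the second holds and the first fails is at most $C\alpha/(T^d\lambda^2)$. As $d\geq2$ and $C_1$ is large, the number $Z$ of active cubes satisfies
\begin{equation}\label{eq:active}
\E Z\geq cT^{-2}\lambda^{-1}r^{1-d}.
\end{equation}

\subsection{The target and its dual functional}
For independent random signs $\epsilon_{a,i}$, independent of $g$, put $z_a(t)=\sum_{i\in\Z}\epsilon_{a,i}\,\zeta(2(t/r-i))$ for $a=1,\dots,d$. On each cube $Q$ we have $\prod_az_a(x_a)=z_Q\chi_Q(x)$. Here $z_Q$ is a product of $d$ signs, and $\chi_Q$ is a cutoff supported inside $Q$ and equal to $1$ on $B(x_Q,r/4)$. Let $\Psi=\zeta^{(d)}$. The target is
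\[
f(x)=h\,\Psi(g(x)/h)\prod_{a=1}^dz_a(x_a).
\]

To test functions on $X$ we use a linear map $I:\R^X\to C^\infty(B_{1/2})$ that reproduces affine functions and satisfies
\begin{equation}\label{eq:I}
|D^jIy(x)|\leq C\delta^{-j}\max_{X\cap B(x,C\delta)}|y|,\qquad j=0,1,2.
\end{equation}
To construct it, take for each $b\in\delta\Z^d$ near $B_{1/2}$ data points within $\delta$ of $b,\,b+4d\delta e_1,\dots,b+4d\delta e_d$. They form a uniformly nondegenerate simplex. Interpolate $y$ affinely at its vertices, and glue these affine functions by a partition of unity at scale $\delta$.

Let $\ell_Q$ be the first-order Taylor polynomial of $g$ at $x_Q$, and define
\[
p_Q=\chi_Q\,\Psi(\ell_Q/h),\qquad\rho(y)=-\sum_{Q\ \mathrm{active}}z_Q\int p_Q\,\Delta Iy\,dx.
\]

\begin{lemma}\label{lem:signal}
For $K$ large, we always have $\|f\|_{\B^2}\leq C_2T$. Every $y$ with $\|y-f\|_{\ell^\infty(X)}\leq r^2$ satisfies $\rho(y)\geq cT^{-1}\lambda r^{d-1}Z$.
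\end{lemma}
\begin{proof}
We start with the second claim, which fixes $K$. The function $f$ has Lipschitz constant at most $C(T\lambda+h/r)$, and $|g-\ell_Q|\leq CTr^2$ on $Q$. By \eqref{eq:param}, \eqref{eq:thin} and \eqref{eq:I},
\[
|z_QIy-hp_Q|\leq Cr^2+C\delta(T\lambda+h/r)+CTr^2\leq Ch/K\qquad\text{on }Q.
\]
Let $Q$ be active and put $\varepsilon=h/|\nabla g(x_Q)|$. Then $\varepsilon\leq KT^2\delta\leq r/16$. The function $p_Q$ is supported within $\varepsilon$ of a hyperplane that passes within $r/8$ of $x_Q$. Hence
\[
\int|\nabla p_Q|^2\geq cr^{d-1}/\varepsilon,\qquad\int|\Delta p_Q|\leq Cr^{d-1}/\varepsilon,
\]
with constants independent of $K$. Integrating by parts, the term of $Q$ in $\rho(y)$ is at least $(c-C/K)hr^{d-1}/\varepsilon$. Since $h/\varepsilon\geq\lambda/T$, the claim follows.

For the norm, take $H\in C_c^\infty(\R^{d+1})$ equal to $\Psi(t_0)t_1\cdots t_d$ when $|t_1|,\dots,|t_d|\leq1$. Let $q=M^{-1}(g/h,z_1(x_1),\dots,z_d(x_d))$, so that $f=hH(Mq)$. We have $\|z_a(x_a)\|_{\B^1}\leq Cr^{-2}$. With $M=CT/h$, the $\B^1$ norms of the components of $q$ therefore sum to at most $1$. Thus $q$ maps $X$ into the unit ball, and $n_w\circ q\in U^2$ for every neuron $n_w$ in dimension $d+1$. Lemma~\ref{lem:radon}(b), applied to $H(M\,\cdot)$, gives $\|f\|_{\B^2}\leq ChM\leq C_2T$.
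\end{proof}

\subsection{Fixed features miss the functional}
\begin{lemma}\label{lem:noise}
Every $\phi\in\D$ satisfies $(\E|\rho(\phi)|^{2k})^{1/2k}\lessapprox r^{d-1}$.
\end{lemma}
\begin{proof}
Let $\mu$ be the measure of Lemma~\ref{lem:dc} for $\phi$. Subtracting an affine function and using \eqref{eq:I} gives $|\Delta I\phi(x)|\leq C\delta^{-d}\mu(B(x,C\delta))$. Hence, for $t\geq\delta$,
\begin{equation}\label{eq:growth}
|\Delta I\phi|\leq C/\delta,\qquad\int_{B(x,t)\cap B_{1/2}}|\Delta I\phi|\leq Ct^{d-1}.
\end{equation}
Put $\mu_Q=\int_Q|\Delta I\phi|$, and write $\rho(\phi)=\sum_Qz_Qa_Q$, with $a_Q=0$ for inactive cubes. Each $a_Q$ is a function of $J(x_Q)$ alone, and $|a_Q|\leq C\mu_Q\leq Cr^{d-1}$.

\emph{One cube.} We have $|\hat\Psi(\tau)|^2\leq C|\tau|^{d-1}$. Plancherel's theorem in $t$ and polar coordinates give the ridgelet estimate (compare Cand\`es, 1999)
\begin{equation}\label{eq:ridgelet}
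\int_{\Sp}\int_\R\Big|\int\Psi\Big(\frac{t+\theta\cdot x}\varepsilon\Big)u(x)\,dx\Big|^2dt\,d\theta
=c\int\varepsilon^2|\hat\Psi(\varepsilon|\xi|)|^2\frac{|\hat u(\xi)|^2}{|\xi|^{d-1}}\,d\xi
\leq C\varepsilon^{d+1}\|u\|_{L^2}^2.
\end{equation}
We apply it to the translate by $x_Q$ of $\chi_Q\Delta I\phi$, whose squared $L^2$ norm is at most $C\mu_Q/\delta$.

Fix cubes $Q_1,\dots,Q_j$ with $0\leq j<k$. For any other cube $Q$, let $R_Q\in[r,\lambda]$ be the minimum of $\lambda$ and the distances $|x_Q-x_{Q_l}|$. Apply Lemma~\ref{lem:lnd} at $x_Q$, and let $\E'$ denote expectation over its $d+1$ coefficients. These do not affect $a_{Q_1},\dots,a_{Q_j}$.

Write $J(x_Q)=(vt,v\theta)$ with $v>0$, $t\in\R$ and $\theta\in\Sp$. Lebesgue measure becomes $v^d\,dv\,dt\,d\theta$. Conditionally, $v$ ranges over an interval of length $Cs$, and $v\geq\lambda/T$ if $Q$ is active. For each $v$ use \eqref{eq:ridgelet} with $\varepsilon=h/v$. This gives
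\begin{equation}\label{eq:cond}
\E'a_Q^2\leq Cs^{-(d+2)}\cdot s\cdot\frac{Th^{d+1}}\lambda\cdot\frac{\mu_Q}\delta
\lessapprox r^{2d}R_Q^{-(d+1)}\mu_Q.
\end{equation}

\emph{All cubes.} The cubes with $R\leq R_Q<\min\{2R,\lambda\}$ lie in $k$ balls of radius $CR$. By \eqref{eq:growth}, their $\mu_Q$ sum to at most $CkR^{d-1}$. The sum of all $\mu_Q$ is at most $C$. Summing over dyadic $R\geq r$,
\[
\sum_{Q\notin\{Q_1,\dots,Q_j\}}R_Q^{-(d+1)}\mu_Q\leq Ckr^{-2}+C\lambda^{-(d+1)}\leq Ckr^{-2}.
\]
The cubes $Q_1,\dots,Q_j$ themselves contribute at most $Ckr^{2d-2}$ to $S=\sum_Qa_Q^2$. With \eqref{eq:cond} we obtain
\[
\E\big[a_{Q_1}^2\cdots a_{Q_j}^2\,S\big]\lessapprox r^{2d-2}\,\E\big[a_{Q_1}^2\cdots a_{Q_j}^2\big].
\]
Sum over $Q_1,\dots,Q_j$ and iterate in $j$. This proves $(\E S^k)^{1/k}\lessapprox r^{2d-2}$.

Given $g$, the sum $\sum_Qz_Qa_Q$ is a multilinear polynomial of degree $d$ in the signs, with distinct monomials. By Bonami's inequality (1970), its $L^{2k}$ norm is at most $(2k-1)^{d/2}\sqrt S$. The lemma follows.
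\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:I}, $|\rho(y)|\leq C\delta^{-2}\|y\|_{\ell^\infty(X)}$. Lemma~\ref{lem:noise} and the definition of effective size give
\[
\E\sup_{\phi\in\Phi}|\rho(\phi)|\lessapprox m^{1/2k}r^{d-1}+\delta^{d-1}\leq Cr^{d-1}.
\]
Suppose $P=P_2(\Phi,\eta)$ is finite. We have $f/(C_2T)\in U^2$ and $C_2T\eta\leq r^2$. So for each outcome there is a $y$ within $r^2$ of $f$ with $\|y\|_\Phi\leq2C_2TP$. By Lemma~\ref{lem:signal},
\[
cT^{-1}\lambda r^{d-1}Z\leq\rho(y)\leq2C_2TP\sup_{\phi\in\Phi}|\rho(\phi)|.
\]
Take expectations of the outer terms and use \eqref{eq:active}. We get $1\lessapprox Pr^{d-1}$, which is the claim because $r^2=\delta^{1+1/d}$.
\end{proof}

Together with Theorem~\ref{thm:upper}, this proves Theorem~\ref{thm:main}.

\subsection{Relation to other spaces}\label{sec:cons}
Because Theorem~\ref{thm:lower} allows infinite families, it also applies to some networks in which every weight is trained.

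\begin{corollary}[Sharp depth separation]
For quasi-uniform $X$ with $N\geq C$ and every $L\geq2$,
\[
\frac{cN^\gamma}{\log^CN}\leq\sup_{y\neq0}\frac{\|y\|_{\B^1}}{\|y\|_{\B^L}}\leq CN^\gamma\log N.
\]
\end{corollary}
\begin{proof}
The upper bound is Lemma~\ref{lem:interp}. For the lower bound, take $\Phi=\{\sigma(v\cdot x+b):|v|+|b|\leq1\}$. It has effective size at most $N^C$, and $\|\cdot\|_\Phi=\|\cdot\|_{\B^1}$.
\end{proof}

\begin{corollary}[Sums of small networks]
Let $X$ be quasi-uniform with $N\geq C$. Let $\Phi$ consist of all ReLU networks, of any depth, with at most $p$ parameters, normalised so that each first-layer neuron has $|v|+|b|\leq1$ and each later neuron has weights and bias of $\ell^1$ norm at most $1$. Then $P_2(\Phi,0)\geq cN^\gamma/(p\log N)^C$.
\end{corollary}
\begin{proof}
These networks lie in $\D$, and there are at most $(2p)^{Cp}$ architectures. All activations are bounded by $1$, and later layers are $1$-Lipschitz in $\ell^\infty$. So within an architecture the output is $1$-Lipschitz in the $\ell^1$ distance between parameters. The effective size is thus at most $\exp(Cp\log(pN))$.
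\end{proof}

Finally, we change the activation function. Call a continuous $\sigma$ \emph{admissible} if $\sigma''$ is a nonzero finite measure with all absolute moments finite. This includes leaky ReLU, ELU, softplus, GELU, SiLU, tanh and the logistic sigmoid. Write $\B^L_\sigma$ and $U^L_\sigma$ for the corresponding space and ball; symbols without subscript still refer to ReLU. Related embeddings appear in Heeringa et al.\ (2024) and Nakhleh and Nowak (2026).

\begin{theorem}\label{thm:act}
Let $\sigma$ be admissible and $X$ quasi-uniform with $N\geq C$. With $C$ depending also on $\sigma$,
\[
C^{-L}U^L_\sigma\subset U^L\subset(C\log N)^LU^L_\sigma.
\]
Consequently, for fixed $L\geq2$ and $N^5\leq m\leq\exp(N^{o(1)})$, the least price of $m$ shared neurons for the unit ball of $\B^L_\sigma$ is $N^{\gamma+o(1)}$. It is attained by shallow neurons as well.
\end{theorem}
\begin{proof}
The first inclusion follows by induction from $\sigma(t)=a+bt+\int(t-s)_+\,d\sigma''(s)$.

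For the second, choose a real even $\psi$ with $\hat\psi\in C_c^\infty$ supported away from $0$ and from the zeros of $\widehat{\sigma''}$, and with $\int_0^\infty\hat\psi(\tau)^2d\tau/\tau=1$. Then $\psi$ is the convolution of $\sigma$ with a Schwartz function, so
\begin{equation}\label{eq:psi}
\|\psi(f+b)\|_{\B^L_\sigma}\leq C(1+\|f\|_{\B^{L-1}_\sigma}+|b|).
\end{equation}
Let $q$ be continuous, piecewise linear and compactly supported, with $q(t)=t_+$ on $[-1,1]$. With $\psi_s=s\psi(s\,\cdot)$, Calder\'on's formula reads $q=\int_0^\infty q*\psi_s*\psi_s\,ds/s$. We have
\[
\int|q*\psi_s(t)|\,(1+s+s|t|)\,dt\leq C\min\{1,1/s\},\qquad\|q*\psi_s*\psi_s\|_\infty\leq C/s.
\]
For $s\geq1$ these bounds follow by moving two derivatives onto $q$, and for $s\leq1$ they are immediate.

Suppose $U^{L-1}\subset A\,U^{L-1}_\sigma$ with $A\geq1$, and let $\|f\|_{\B^{L-1}}+|b|\leq1$. Insert $f+b$ in Calder\'on's formula. By \eqref{eq:psi}, the scales $s\leq N^2$ have $\B^L_\sigma$ norm at most $CA\log N$. The other scales are uniformly at most $CN^{-2}$. Interpolation by bumps and Lemma~\ref{lem:radon}(b) give $\|y\|_{\B^L}\leq CN\delta^{-1}\|y\|_{\ell^\infty(X)}$, so this remainder lies in $\frac12U^L$. By \eqref{eq:ball},
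\[
U^L\subset CA\log N\cdot U^L_\sigma+\tfrac12U^L.
\]
Comparing support functions completes the induction.

The lower bound on the price now follows from Theorem~\ref{thm:lower}. For the upper bound, Carath\'eodory's theorem writes each feature of Theorem~\ref{thm:upper} as a combination of $N$ neurons with activation $\sigma$, of depth $L$ or of depth $1$ as desired, with polylogarithmic total weight.
\end{proof}

\section{Discussion}
The exponent $\gamma$ comes from a balance of two costs. Following a convex function to accuracy $h$ with ellipsoidal bumps costs $h^{-(d-1)/2}$. Treating the remaining error as noise on the data costs $h^{1/2}\delta^{-(d+1)/2}$. These agree at $h=\delta^{1+1/d}$. The target in Section~4 has this height, up to logarithms, and the lower bound shows that no other fixed features represent it more cheaply.

The loss appears at depth two. For $L=1$, a net of $N^C$ neurons has price at most $2$, by the bound $\|y\|_{\B^1}\leq CN\delta^{-1}\|y\|_{\ell^\infty(X)}$. For $L\geq2$, any polynomial improvement over a shallow layer requires width $\exp(N^{\Omega(1)})$.

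Our statements concern norms, in the worst case over the unit ball. They do not bound test errors, and features trained on related labels may do much better on a particular task. The lower bound needs only density of the inputs, so it also covers independent uniform samples, with the same exponent. The upper bound uses separation as well.

\section{Summary and outlook}
Kernel chains allow all functions on a data set to share their hidden weights. We have shown that on quasi-uniform data this costs a factor $N^{\frac12-\frac1{2d^2}}$ in norm, up to logarithms, which is the same as the cost of giving up depth.

Three questions remain open. The first is whether the optimal exponent is reached at width close to $N$. The second is how the price decreases for widths $\exp(N^a)$, where it may begin to depend on the depth. The third is partial sharing: how much of the deep norm is recovered when the lower layers are fixed and the last few are trained.

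\section*{References}
\small
Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. \emph{JMLR} 18.

Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans.\ Inf.\ Theory} 39.

Bartolucci, F., De Vito, E., Rosasco, L., Vigogna, S. (2024). Neural reproducing kernel Banach spaces and representer theorems for deep networks. arXiv:2403.08750.

Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{J.\ ACM} 36.

Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann.\ Inst.\ Fourier} 20.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark.\ Mat.} 12.

Bubeck, S., Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. \emph{COLT}.

Cand\`es, E. (1999). Harmonic analysis of neural networks. \emph{Appl.\ Comput.\ Harmon.\ Anal.} 6.

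\emph{Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou} (2026). arXiv:2612.20642.

E, W., Wojtowytsch, S. (2020). On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623.

Evans, L., Gariepy, R. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.

Heeringa, T.J., Spek, L., Brune, C. (2025). Deep networks are reproducing kernel chains. arXiv:2501.03697.

Heeringa, T.J., Spek, L., Schwenninger, F., Brune, C. (2024). Embeddings between Barron spaces with higher-order activation functions. \emph{Appl.\ Comput.\ Harmon.\ Anal.} 73.

H\"ormander, L. (1985). \emph{The Analysis of Linear Partial Differential Operators III}. Springer.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. \emph{Courant Anniversary Volume}.

Kamath, P., Montasser, O., Srebro, N. (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. \emph{COLT}.

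Nakhleh, J., Nowak, R. (2026). Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

Ongie, G., Willett, R., Soudry, D., Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. \emph{ICLR}.

Parhi, R., Nowak, R. (2021). Banach space representer theorems for neural networks and ridge splines. \emph{JMLR} 22.

Parhi, R., Nowak, R. (2022). What kinds of functions do deep neural networks learn? \emph{SIAM J.\ Math.\ Data Sci.} 4.

Parkinson, S., Ongie, G., Willett, R., Shamir, O., Srebro, N. (2024). Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.

Pilanci, M., Ergen, T. (2020). Neural networks are convex regularizers. \emph{ICML}.

Pitt, L. (1978). Local times for Gaussian vector fields. \emph{Indiana Univ.\ Math.\ J.} 27.

Yang, Y., Zhou, D.-X. (2023). Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561.

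Yehudai, G., Shamir, O. (2019). On the power and limitations of random features for understanding neural networks. \emph{NeurIPS}.

Zhang, L., Naitzat, G., Lim, L.-H. (2018). Tropical geometry of deep neural networks. \emph{ICML}.

\end{document}
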